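# Rank Collapse in Manifold Optimization Depends on the Retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the manifold of rank-$r$ matrices solves robust PCA at a rate free of the condition number, provided that it is well initialized. Otherwise it may converge to a matrix of lower rank that is not even stationary. We prove that the orthographic retraction prevents this. If the initial point is random and the step sizes are drawn from any fixed interval, the norms of the Riemannian Hessians along the iteration obey a finite-time bound whose constant does not depend on the data. Consequently, the iteration almost surely does not converge to a nonstationary matrix of lower rank. This covers the trimmed loss of robust PCA and extends to scaled gradient descent. In matrix sensing with restricted isometry constant below $1/2$, the true matrix is almost surely the only possible limit. The projective (truncated SVD) retraction behaves in the opposite way: it can collapse with probability arbitrarily close to one, on quadratics whose Hessian is arbitrarily close to the identity.

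## 1 Introduction

Robust PCA asks for a matrix $L^*\in\mathbb R^{n_1\times n_2}$ of rank $r$, given $Y=L^*+S^*$ with $S^*$ sparse. Like matrix sensing and matrix completion, it can be posed as the minimization of a loss $f$ over the manifold $\mathcal M$ of rank-$r$ matrices. Gradient descent on a factorization [17] slows down as the condition number $\kappa$ of $L^*$ grows. Zhang and Yang [19] removed $\kappa$ from the rate by descending on $\mathcal M$ itself, using either the projective or the orthographic retraction. Related guarantees hold in matrix sensing [16] and for scaled gradient descent [14]. All of these results need an initial point within $O(\sigma_r(L^*))$ of $L^*$.

The obstacle to a global theory is that $\mathcal M$ is not closed, and its curvature blows up as $\sigma_r(L)\to0$. Vandereycken [15] added a barrier against this rank collapse, but found it unnecessary in practice. Schneider and Uschmajew [13] proved stationarity of limits of rank $r$. Levin, Kileel and Boumal [9] showed that a limit of lower rank can be nonstationary, an event they call an apocalypse. Algorithms that provably avoid it add rank reductions, full truncated SVDs or second-order steps [9, 11]. Hou, Li and Zhang [6, 7] studied the least squares loss and conjectured that a random start is enough. They proved almost sure avoidance for positive semidefinite matrices and limits of rank $r-1$, in continuous time or with a specially varying step size.

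The main contribution of this work is a finite-time theorem against rank collapse for the orthographic algorithm of [19]. It allows every drop in rank, steps of any size, and losses with discontinuous gradients. The algorithm needs no safeguard or added noise, only an arbitrarily small random variation of its step size. We also show that the choice of retraction is decisive. The two retractions agree to second order, and they are almost indistinguishable in the experiments of [19]. Nevertheless the projective one can fail from nearly every initial point, however small the restricted isometry constant is.

Section 2 recalls the geometry and the algorithms. Section 3 states the results and compares them with earlier work, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Algorithms

### 2.1 The geometry of the manifold

Let $1\le r<\min(n_1,n_2)$ and $d=\dim\mathcal M=r(n_1+n_2-r)$. Null sets and densities refer to the Riemannian volume of $\mathcal M$, and $\|\cdot\|$ is the operator norm. For $L=U\Sigma V^T\in\mathcal M$, put $\Pi_U=UU^T$ and $\Pi_V=VV^T$. The projections onto the normal space and the tangent space $T_L$ are
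$$P_L^\perp Z=(I-\Pi_U)Z(I-\Pi_V),\qquad P_LZ=Z-P_L^\perp Z.$$
For a normal matrix $N$, define a self-adjoint operator on $T_L$ by
$$\mathcal W_N\Delta=N\Delta^T(L^\dagger)^T+(L^\dagger)^T\Delta^TN.$$
Its nonzero eigenvalues are $\pm\sigma_i(N)/\sigma_j(L)$. In particular $\operatorname{tr}\mathcal W_N=0$, which says that $\mathcal M$ is a minimal submanifold [4]. The Riemannian Hessian of $f$ is [1]
$$H(L)=P_L\nabla^2f(L)P_L+\mathcal W_{P_L^\perp\nabla f(L)}.\tag{1}$$
The second term has norm $\|P_L^\perp\nabla f(L)\|/\sigma_r(L)$.

### 2.2 The iterations

Write $D=\nabla f(L)$ and $Z=L-\eta D$. The two algorithms of [19] are as follows; see [2] for the retractions.

**Algorithm 1 (projective).** $L^+$ is a best rank-$r$ approximation of $P_LZ$.

**Algorithm 2 (orthographic).** $L^+=ZV(U^TZV)^{-1}U^TZ$. This matrix satisfies $P_LL^+=P_LZ$.

Scaled gradient descent [14], expressed through the product of its factors, is
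$$L^+=L-\eta(D\Pi_V+\Pi_UD)+\eta^2DL^\dagger D.\tag{2}$$

The robust PCA loss of [17, 19] is $f(L)=\frac12\|F(L-Y)\|_F^2$. Here $F$ sets an entry to zero if its magnitude is among the $\gamma n_2$ largest in its row and among the $\gamma n_1$ largest in its column. We take $\gamma n_1$ and $\gamma n_2$ to be integers.

## 3 Theoretical analysis

We make two assumptions.

1. There are finitely many disjoint open semialgebraic sets $\Omega_i\subset\mathbb R^{n_1\times n_2}$ that cover $\mathcal M$ up to a null set. On $\Omega_i$, the loss equals a semialgebraic $C^2$ function $f_i:\mathbb R^{n_1\times n_2}\to\mathbb R$.
2. The initial point $L^{(0)}$ has a density $\pi$. Independently of it, the step sizes $\eta_k$ are i.i.d. uniform on $[\underline\eta,\bar\eta]$, where $0<\underline\eta<\bar\eta$ are arbitrary.

Polynomials satisfy Assumption 1. So does the robust PCA loss, with one piece for each trimming pattern, because ties occur on finitely many hyperplanes. Put $w(L)=(\sigma_1(L)\cdots\sigma_r(L))^{d+1}$ and $\log^+x=\log\max(1,x)$.

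**Theorem 1 (Finite-time curvature bound).** *Under Assumptions 1 and 2, all iterates of Algorithm 2 are almost surely well defined and of rank $r$. For every $s>0$, with probability at least $1-2e^{-s}$, simultaneously for all $k\ge1$,*
$$\sum_{j<k}\log^+\|H(L^{(j)})\|\le C\Big(k+s+\log(1+\|L^{(k)}\|)\Big)+\log\frac{\pi(L^{(0)})}{w(L^{(0)})}.\tag{3}$$
*The constant $C$ depends only on $n_1,n_2,r,\underline\eta,\bar\eta$ and on the number and degrees of the polynomials that describe $f$.*

**Remark 1.** Neither convergence nor descent is assumed. In robust PCA, $C$ is independent of $Y$, and hence of $\kappa$ and of the size of the outliers. By (1), along any bounded run the iterates with $\sigma_r(L)\le\epsilon\|P_L^\perp\nabla f(L)\|$ have upper asymptotic frequency $O(1/\log(1/\epsilon))$.

Let $\beta>0$ satisfy $\nabla^2f_i(L)[\Delta,\Delta]\le\beta\|\Delta\|_F^2$ for all $i$, all $L\in\mathcal M$ and all $\Delta\in T_L$, when such a bound exists. It does not involve the curvature of $\mathcal M$.

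**Theorem 2 (Limits).** *Under Assumptions 1 and 2, the following holds almost surely whenever Algorithm 2 converges to a matrix $X$.*

*(a) If $\operatorname{rank}X<r$, then $\nabla f_i(X)=0$ for some $i$ such that $\Omega_i$ is visited infinitely often.*

*(b) If $\operatorname{rank}X=r$ and $X$ lies in some $\Omega_i$, then $P_X\nabla f(X)=0$. If also $\bar\eta\beta<1$, then $H(X)\succeq0$.*

*The same holds for scaled gradient descent, with $2\bar\eta\beta<1$ in (b).*

A subspace of $\mathbb R^n$ is called $\mu$-incoherent if its vectors satisfy $\|x\|_\infty^2\le(\mu r/n)\|x\|_2^2$.

**Theorem 3 (No false convergence).** *Run Algorithm 2 or scaled gradient descent under Assumption 2, with the step size restriction of Theorem 2(b).*

*(a) Let $f(L)=\frac12\|\mathcal A(L-L^*)\|_2^2$, where $\operatorname{rank}L^*\le r$. Suppose that the linear map $\mathcal A$ satisfies $\big|\|\mathcal AE\|_2^2-\|E\|_F^2\big|\le\delta\|E\|_F^2$ for $\operatorname{rank}E\le2r$, with $\delta<1/2$. Then almost surely the iterates do not converge to any matrix other than $L^*$.*

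*(b) Let $f$ be the robust PCA loss, so that $\beta=1$. Suppose that the column space of $L^*$ is $\mu$-incoherent, that at most a fraction $\gamma^*<\gamma$ of each row and column of $S^*$ is nonzero, and that*
$$(\gamma+\gamma^*)\mu r+\frac{\gamma^*}{\gamma-\gamma^*}<\frac1{16}.\tag{4}$$
*Then almost surely any limit $X\ne L^*$ either has a row space that is not $\mu$-incoherent, or has rank $r$ and lies on the boundary between trimming patterns.*

**Remark 2.** Neither part involves $\kappa$ or the quality of the initial point. Condition (4) permits $\gamma^*$ of order $1/(\mu r)$. The constant $1/2$ is the known threshold for the absence of spurious local minima [18]. The landscape arguments behind Theorem 3 adapt those of [5, 18, 19]. The new ingredient is Theorem 2.

**Theorem 4 (Failure of the projective retraction).** *Let $n_1=n_2=n\ge5$ and $r=3$. Fix $\delta,\epsilon\in(0,1)$ and any density for $L^{(0)}$. There are $h_0>0$ and a quadratic $f$ with $(1-\delta)I\preceq\nabla^2f\preceq I$, minimized at a matrix of rank $3$, with the following property. With probability at least $1-\epsilon$, for every sequence of step sizes in $[1-h_0,1+h_0]$, Algorithm 1 converges to a matrix $X$ of rank $2$ with $\nabla f(X)\neq0$.*

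Take $\delta<1/2$ and steps uniform on $[1-h_0,1-h_0/2]$. Then Algorithm 1 converges to a wrong matrix with probability at least $1-\epsilon$, while Algorithm 2 does so with probability zero.

The reason for the difference is as follows. Near a nonstationary matrix of lower rank, the weakest singular direction of the iterate is strongly unstable. The orthographic retraction carries this direction forward, so it expands volume faster than a bounded region can absorb. The truncated SVD can discard the direction at every step and replace it with a second-order residual of the stronger directions. The instability then never accumulates.

### 3.1 Comparison with previous works

| Work | Method | Start | Conclusion |
|---|---|---|---|
| [14, 16, 19] | Algorithms 1, 2 or (2) | near $L^*$ | linear convergence |
| [9, 11] | modified algorithms | arbitrary | stationary accumulation points |
| [7] | flow or varying steps; PSD least squares | random | no spurious limit of rank $r-1$ |
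| Theorems 1 and 2 | Algorithm 2, random steps of any size | random | bound (3); no spurious limit of any lower rank |
| Theorem 4 | Algorithm 1, all steps near $1$ | random | collapse with probability at least $1-\epsilon$ |

Saddle avoidance theorems [8, 10] linearize the iteration at its limit. We use that standard argument for Theorem 2(b). It is unavailable at a limit of lower rank, where the iteration is singular and several singular values may vanish at different speeds. We use instead a measure that the iteration expands, an idea related to the density functions of Rantzer [12]. On the negative side, the examples of collapse in [7, 9] start from particular diagonal matrices and give no lower bound on the probability of failure.

## 4 Conclusion

The orthographic retraction was recommended in [19] for its lower cost. It also protects the rank of the iterates, which the projective retraction does not.

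Our results have three limitations. Theorems 2 and 3 identify the possible limits but do not prove that the iterates converge. The constant in (3) grows with the dimension. Finally, the proof of Theorem 1 needs the step size to vary, and the case of an exactly constant step remains open.

## Appendix

### A. Proof of Theorem 1

We use two lemmas. All lemmas are proved in Part E.

**Lemma 1.** *Let $(L,\eta)\mapsto\Phi_\eta(L)$ be semialgebraic, and let $w$ be a nonnegative power of $\sigma_1\cdots\sigma_r$. Suppose that for almost every $L$ there is a polynomial $p_L(\eta)=\prod_{i=1}^m(1-z_i\eta)$, measurable in $L$ and with $m$ fixed, that has the following property. For all but finitely many $\eta$, $\Phi_\eta$ is a $C^1$ map into $\mathcal M$ near $L$, and*
$$w(\Phi_\eta L)\operatorname{Jac}\Phi_\eta(L)\ge|p_L(\eta)|\,w(L).\tag{5}$$
*Put $\lambda(L)=\max(1,|z_1|,\dots,|z_m|)$. Under Assumption 2, each iterate $L^{(k+1)}=\Phi_{\eta_k}(L^{(k)})$ has a density, and the conclusion of Theorem 1 holds with $\lambda$ in place of $\|H\|$.*

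**Lemma 2.** *Let $\Phi_\eta$ be the map of Algorithm 2. Suppose that $L\in\Omega_i$ and $U^TZV$ is invertible. Then $N(\eta)=Z-\Phi_\eta(L)$ is normal at $L$, and on $T_L$,*
$$P_L\circ\mathrm d\Phi_\eta(L)=M(\eta):=I-\eta P_L\nabla^2f(L)P_L+\mathcal W_{N(\eta)}.$$

Write $D$ in blocks with respect to $(U,U^\perp)$ and $(V,V^\perp)$. The only nonzero block of $N(\eta)$ is
$$-\eta D_{22}-\eta^2D_{21}(\Sigma-\eta D_{11})^{-1}D_{12}.$$
Put $q(\eta)=\det(I-\eta\Sigma^{-1}D_{11})$. The entries of $qM$ are polynomials of degree at most $r+1$. Hence $p=q^d\det M$ is a polynomial of degree at most $d(r+1)$, and $p(0)=1$.

Since $P_L$ is a contraction, $\operatorname{Jac}\Phi_\eta(L)\ge|\det M(\eta)|$. Also,
$$\prod_{i\le r}\sigma_i(L^+)\ge|\det(U^TL^+V)|=|q(\eta)|\det\Sigma.$$
Thus (5) holds with $p_L=pq$.

It remains to find a small root of $p_L$. By (1), $M'(0)=-H(L)$. The operator $M''(0)=\mathcal W_{N''(0)}$ has trace zero. Therefore
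$$-(\log\det M)''(0)=\operatorname{tr}M'(0)^2-\operatorname{tr}M''(0)=\operatorname{tr}H(L)^2.$$
If $x_i$ and $y_i$ are the reciprocal roots of $p$ and $q$, this reads
$$\sum_ix_i^2-d\sum_iy_i^2=\operatorname{tr}H(L)^2\ge\|H(L)\|^2.$$
So $\|H(L)\|^2\le d(2r+1)\lambda(L)^2$, and Lemma 1 proves the theorem. ∎

### B. Proof of Theorem 2

For Algorithm 2 we have $\eta P_LD=-P_L(L^+-L)$. Hence the Riemannian gradient tends to zero along a convergent run. This gives the first claim of (b).

*Part (a).* Suppose that $\operatorname{rank}X<r$ and that $\nabla f_i(X)\ne0$ for every piece visited infinitely often. Then $\|P_L^\perp D\|$ is eventually bounded away from zero, while $\sigma_r(L)\to0$ and $\nabla^2f$ stays bounded. By (1), $\|H(L^{(k)})\|\to\infty$. This contradicts (3), which almost surely holds for some $s$.

*Part (b).* Let $X\in\mathcal M\cap\Omega_i$ be a critical point, and let $h_1\le\dots\le h_d$ be the eigenvalues of $H(X)$, with $h_1<0$. Put $\ell=\|\nabla f(X)\|/\sigma_r(X)$. The spectrum of $\mathcal W$ is symmetric, so
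$$h_1\le\beta-\ell,\qquad h_d\le\beta+\ell.\tag{6}$$
Thus $\eta(h_1+h_d)<2$. It follows that for some $\epsilon>0$, all $\eta\in[\underline\eta,\bar\eta]$ and all $h_j\ne h_1$,
$$1-\eta h_1\ge\max(1,|1-\eta h_j|)+5\epsilon.$$

Choose a convex coordinate neighborhood of $X$ on which $\mathrm d\Phi_\eta$ is within $\epsilon$ of $I-\eta H(X)$ for all these $\eta$. Consider two trajectories in it with the same steps. Split their difference as $y_1+y_2$, with $y_1$ in the eigenspace of $h_1$ and $y_2$ orthogonal to it. If $\|y_2\|\le\|y_1\|$, this inequality persists, and $\|y_1\|$ grows by a factor of at least $1+3\epsilon$ per step.

So for each step sequence, each translate of the eigenspace contains at most one point whose trajectory stays in the neighborhood forever. By Fubini's theorem these points form a null set. Countably many such neighborhoods cover all the saddles. Each $L^{(k)}$ has a density and is independent of the later steps, so (b) follows.

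*Scaled gradient descent.* Write (2) as $\Phi_\eta(L)=L+\eta\xi_1(L)+\eta^2\xi_2(L)$, and put $M_i=P_L\circ\mathrm d\xi_i$. The image has rank $r$ whenever $q(\eta)\neq0$. Lemma 1 applies with $w=1$ and $p_L(\eta)=\det(I+\eta M_1+\eta^2M_2)$.

Project the step onto $\xi_1$ and apply the moment bound (12) below. This shows that $\|L^+-L\|_F\ge c\|\xi_1\|_F$ with conditional probability at least $1/2$, for a fixed $c>0$. By the conditional Borel–Cantelli lemma, $\xi_1\to0$ almost surely on convergent runs. Hence $P_LD\to0$.

Suppose that (a) fails. Then $DL^\dagger$ and $L^\dagger D$ are $o(1/\sigma_r)$. Differentiating $\xi_1=-P_LD-\Pi_UD\Pi_V$ gives $M_1=-H+o(1/\sigma_r)$. Moreover,
$$\mathrm dL^\dagger[\Delta]=-L^\dagger\Delta L^\dagger+L^\dagger L^{\dagger T}\Delta^T(I-\Pi_U)+(I-\Pi_V)\Delta^TL^{\dagger T}L^\dagger.$$
So every term of $\mathrm d\xi_2$ contains $DL^\dagger$ or $L^\dagger D$, and $M_2=o(1/\sigma_r^2)$. Since $\|H\|$ is of order $1/\sigma_r$,
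$$\sum_iz_i^2=\operatorname{tr}M_1^2-2\operatorname{tr}M_2\to\infty.$$
This contradicts Lemma 1.

At a critical point of rank $r$, $\mathrm d\Phi_\eta=I-\eta\mathcal PH$, where $\mathcal P\Delta=\Delta+\Pi_U\Delta\Pi_V$. The operator $\mathcal PH$ is similar to $\mathcal P^{1/2}H\mathcal P^{1/2}$, and $\mathcal P^{1/2}\mathcal W\mathcal P^{1/2}=\mathcal W$. The proof of (b) therefore applies with $2\beta$ in place of $\beta$. ∎

### C. Proof of Theorem 3

*Part (a).* Suppose that the limit is $X$ and that $E=L^*-X\ne0$. Put $G=\mathcal A^*\mathcal AE=-\nabla f(X)$, which is nonzero. By Theorem 2, $X$ has rank $r$, $G$ is normal and $H(X)\succeq0$. Rescale so that $\sigma_r(X)=1$. Then (6), applied with the bound $1+\delta$, gives $\|G\|\le3/2$.

Let $P_X^\perp E=\sum_i\nu_ia_ib_i^T$ be a compact SVD, and put $\bar\nu_i=\min(\nu_i,1)$. The matrix
$$L'=L^*\Big(I-\sum_i(1-\bar\nu_i/\nu_i)b_ib_i^T\Big)$$
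has rank at most $r$ and normal part $N'=\sum_i\bar\nu_ia_ib_i^T$. Since $X$ is a best rank-$r$ approximation of $X+N'$,
$$\sum_i\bar\nu_i^2\le\|P_X(L'-X)\|_F^2\le\|P_XE\|_F^2.$$

Compress $G$ to the joint column space and joint row space of $X$ and $L^*$. The result $G'$ is normal and has norm at most $3/2$. The restricted isometry property gives $\|G'-E\|_F<\frac12\|E\|_F$. Separating tangent and normal parts, we obtain
$$\sum_i\Big(3\bar\nu_i^2+4(\nu_i-\tfrac32)_+^2-\nu_i^2\Big)<0.$$
A summand with $\nu_i\le3/2$ is nonnegative, and any other summand equals $3(\nu_i-2)^2$. This is a contradiction.

*Part (b).* Suppose that neither alternative holds. By Theorem 2 and (6), there is a pattern $i$, visited infinitely often, for which $X$ is a best approximation of $X-\nabla f_i(X)$ of rank at most $r$. Put $\Delta=X-L^*$ and $R=\Delta-\nabla f_i(X)$. Then $\|\Delta\|_F\le2\|R\|_F$.

We bound $R$ as in [19, Lemma 1]. It vanishes outside the set $\mathcal S$ of trimmed or corrupted entries, and it equals $\Delta$ on trimmed entries. Consider an untrimmed corrupted entry $(j,l)$. Its residual is no larger in magnitude than $(\gamma-\gamma^*)n_2$ uncorrupted residuals in its row, or than $(\gamma-\gamma^*)n_1$ in its column. These weak inequalities pass from the iterates to $X$. Hence
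$$|(X-Y)_{jl}|^2\le\frac1{\gamma-\gamma^*}\Big(\frac{\|\Delta_{j,\cdot}\|_2^2}{n_2}+\frac{\|\Delta_{\cdot,l}\|_2^2}{n_1}\Big).$$
Summing gives
$$\|R\|_F^2\le2\|\Delta_{\mathcal S}\|_F^2+\frac{4\gamma^*}{\gamma-\gamma^*}\|\Delta\|_F^2.$$

In the orthogonal decomposition $\Delta=\Pi_{U^*}\Delta+(I-\Pi_{U^*})X$, the columns of the first term and the rows of the second lie in incoherent subspaces. So $\|\Delta_{\mathcal S}\|_F^2\le2(\gamma+\gamma^*)\mu r\|\Delta\|_F^2$. Now (4) forces $\Delta=0$. ∎

### D. Proof of Theorem 4

Blocks now refer to $\mathbb R^n=\mathbb R^2\oplus\mathbb R^{n-2}$. Let $J\in\mathbb R^{(n-2)\times2}$ have orthonormal columns, let $\Pi=JJ^T$, and let $g$ be a unit vector with $\Pi g=0$. For small $\rho,\theta>0$, put
$$X=\operatorname{diag}(I_2,0),\qquad L^*=\operatorname{diag}(I_2,\theta gg^T),\qquad t(L)=\tfrac14\langle J,L_{21}+L_{12}^T\rangle,$$
$$f(L)=\tfrac12\|L-L^*\|_F^2-2\rho\,t(L)^2-\tfrac12\rho^2\langle\Pi,L_{22}\rangle^2.$$
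The Hessian has eigenvalues $1$, $1-\rho$ and $1-2\rho^2$. The minimizer is $L^*$, and $\nabla f(X)=X-L^*\ne0$. With $t=t(L)$,
$$L-\nabla f(L)=\begin{pmatrix}I&\rho tJ^T\\ \rho tJ&\rho^2\langle\Pi,L_{22}\rangle\Pi+\theta gg^T\end{pmatrix}.\tag{7}$$
We call the iteration with $\theta=0$ and $\eta=1$ *unperturbed*. Ties in the SVD may be broken arbitrarily.

Write $\Lambda_t=\operatorname{diag}(I_2,tI)$, $\tau=t^2$, and
$$[A,x,y,B]=\begin{pmatrix}A&y^T\\x&xA^{-1}y^T-B\end{pmatrix}.$$
A matrix of rank $3$ with $t=t(L)\ne0$ and $L_{11}$ invertible can be written as
$$L=\Lambda_t[A,x,y,\rho^{-2}E]\Lambda_t,\qquad E=\sigma uv^T,$$
with $\sigma>0$ and unit vectors $u,v$. To it we attach
$$\zeta=\|A-I\|+\|x-J\|+\|y-J\|,\qquad e=\|u-v\|+\|(I-\Pi)u\|+\|(I-\Pi)v\|,$$
$$K=K(u,v)=(I-uu^T)\Pi(I-vv^T),\qquad B(z,c)=z\Pi+(c-z)K.$$
Let $\bar u,\bar v$ be the normalizations of $\Pi u,\Pi v$, and let $u',v'$ be their rotations by a right angle in the range of $\Pi$.

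**Lemma 3.** *Let $t\ne0$ be small and $\Lambda=\Lambda_t$. The implied constants below depend only on the assumed bounds.*

*(a) Let the column and row spaces of $L$ be spanned by $\Lambda\left(\begin{smallmatrix}I&0\\p&u\end{smallmatrix}\right)$ and $\Lambda\left(\begin{smallmatrix}I&0\\p'&v\end{smallmatrix}\right)$, with $p,p'$ bounded and $u,v$ unit vectors. For bounded $\hat Z$, put $Q=(-p,I)\hat Z(-p',I)^T$. Then*
$$P_L^\perp(\Lambda\hat Z\Lambda)=\Lambda\big\{\operatorname{diag}\big(0,(I-uu^T)Q(I-vv^T)\big)+O(\tau)\big\}\Lambda.$$

*(b) If also $g^Tp$, $g^Tp'$, $g^Tu$ and $g^Tv$ are $O(\tau)$, then for some $\alpha,\alpha'=O(1)$,*
$$P_L\operatorname{diag}(0,gg^T)=\Lambda\big\{\operatorname{diag}(0,\alpha ug^T+\alpha'gv^T)+O(\tau)\big\}\Lambda.$$

*(c) Let $A,A^{-1},x,y,B$ be bounded. Every best rank-$3$ approximation of $\Lambda[A,x,y,B]\Lambda$ equals $\Lambda\{[A,x,y,B_1]+O(\tau)\}\Lambda$, where $B_1$ is a best rank-one approximation of $B+O(\tau)$.*

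**Lemma 4.** *(a) Let $e$ be smaller than an absolute constant. Then $K=u'v'^T+O(e^2)$. Suppose that $z,c,\sigma^+\in[0.9,1.1]$ and that unit vectors $u^+,v^+$ satisfy*
$$\|B(z,c)v^+-\sigma^+u^+\|\le\nu,\qquad\|B(z,c)^Tu^+-\sigma^+v^+\|\le\nu.$$
*Then $e^+\le\frac34|c-z|e+O(\nu)$.*

*(b) Let $z_0=0$ and $K(u_0,v_0)\ne0$. Let $\sigma_{k+1}u_{k+1}v_{k+1}^T$ be a best rank-one approximation of $z_k\Pi+(1-z_k)K(u_k,v_k)$, and put $z_{k+1}=\sigma_{k+1}u_{k+1}^T\Pi v_{k+1}$. Then $\sigma_k>0$ for $k\ge1$, $\sigma_k\to1$ and $e_k\to0$.*

**Lemma 5.** *For almost every $L^{(0)}$, the unperturbed iteration has the following properties as $\rho\to0$. The first three iterates have rank $3$, and $t_3\ne0$. The quantities $\zeta_3$, $\sigma_3$ and $\tau_3/\rho$ tend to zero, and $\|K(u_3,v_3)\|$ stays bounded away from zero.*

From now on $c=(1-\rho)^2$. The constant $C$ and the constants in $O(\cdot)$ are absolute, while those in $O_\rho(\cdot)$ may depend on $\rho$.

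**Step 1: one unperturbed iteration.** Suppose that $\zeta\le1/2$, $\sigma\le2$ and $\tau/\rho$ is small. By (7),
$$L-\nabla f(L)=\Lambda_t[I,\rho J,\rho J,z\Pi]\Lambda_t,\qquad z=\langle\Pi,E\rangle-\rho^2+O(\zeta).$$
In Lemma 3(a) we have $p=xA^{-1}$, $p'=yA^{-T}$ and $Q=(c-z)\Pi+O(\zeta)$. Hence
$$P_L(L-\nabla f(L))=\Lambda_t\big\{[I,\rho J,\rho J,B(z,c)+O(\zeta)]+O(\tau)\big\}\Lambda_t.\tag{8}$$
Lemma 3(c) then gives
$$t^+=\rho t\,(1+O(\tau/\rho)),\qquad\zeta^+\le C\tau/\rho,\qquad E^+=B_1+O(\tau/\rho),\tag{9}$$
where $B_1$ is a best rank-one approximation of $B(z,c)+O(\zeta+\tau)$. If $\rho$, $\zeta$, $e$ and $|\sigma-1|$ are also small, Lemma 4(a) yields
$$e^+\le\tfrac34|c-z|e+C(\zeta+\tau/\rho),\qquad\sigma^+=\max(c,\sigma-\rho^2)+O(e+\zeta+\tau/\rho).\tag{10}$$

**Step 2: a trap for the perturbed iteration.** Put $C_1=2C$ and $C_2=20C(C_1+1)$. Consider the open subset of $\mathcal M$
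$$\mathcal T=\{0<\tau<\tau_0,\quad\zeta<C_1\rho^{-3}\tau,\quad e<C_2\rho^{-5}\tau,\quad|\sigma-c|<\rho^2/10\}.$$
Fix a small $\rho$ and put $h=1-\eta$. We show that $\mathcal T$ is invariant when $\tau_0$, $\theta$ and $|h|$ are small enough. In this step, $o(\cdot)$ refers to these three parameters.

The matrix to be truncated is $W=hL+\eta P_L(L-\nabla f(L))$. In $\mathcal T$ we have $E=\sigma(\Pi-K)+O_\rho(\tau)$. Combining (8) with Lemma 3(b) gives
$$W=\Lambda_t\big\{[I,\rho'J,\rho'J,\ B(z',c')-R+O(\zeta)]+O(\tau)\big\}\Lambda_t,$$
where
$$\rho'=h+\eta\rho,\qquad c'=\eta^2c,\qquad z'=\eta z+h\rho^{-2}\sigma-h\eta c,\qquad R=\eta\theta(\alpha\bar ug^T+\alpha'g\bar u^T).$$
The constants remain absolute, because every additional error carries a factor $h$ or $\theta$ and is therefore $o(\tau)$. We have $\|R\|=o(1)$ and $c'-z'\in[0.8\rho^2,1.2\rho^2]$.

Up to $O_\rho(\tau)$, the last entry of the bracket equals
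$$c'u'u'^T+(z'\bar u\bar u^T-R).$$
The second summand annihilates $u'$ on both sides and has norm at most $c'-\rho^2/2$. So both leading singular vectors are $u'+O_\rho(\tau)$, up to a common sign. In particular $Rv^+$ and $R^Tu^+$ are $o(\tau)$: the truncation discards the term $R$, which carries the missing component of $L^*$.

Lemma 4(a) now applies with $\nu=O(\zeta+\tau)$. If $C$ was chosen large enough, we get
$$e^+\le0.9\rho^2e+C(\zeta+\tau),\qquad\zeta^+\le C\tau/\rho,\qquad\tau^+=(1+o(1))\rho^2\tau,\qquad\sigma^+=c+o(1).$$
By the choice of $C_1$ and $C_2$, $L^+\in\mathcal T$. Since $\tau$ decreases geometrically, every trajectory in $\mathcal T$ converges to $X$.

**Step 3: unperturbed trajectories enter the trap.** Suppose first that some iterate satisfies
$$\rho+e+|\sigma-1|+\zeta+\tau/\rho<\epsilon_0,\tag{11}$$
where $\epsilon_0$ is a small absolute constant. Count iterations from this one. By induction from (9) and (10), the quantities $e_k$, $\zeta_k$ and $\tau_k/\rho$ are $O(2^{-k}\epsilon_0)$, and $|\sigma_k-1|=O(\epsilon_0)$.

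The recursion for $\sigma$ then gives $\sigma_k\to c$, so $c-z_k\to\rho^2$. Also $\tau_{k+1}/\tau_k\to\rho^2$. Dividing the bounds on $\zeta^+$ and $e^+$ by $\tau_{k+1}$ gives
$$\limsup\zeta_k/\tau_k\le C\rho^{-3},\qquad\limsup e_k/\tau_k\le4C(C+1)\rho^{-5}.$$
So the trajectory enters $\mathcal T$.

Now fix $L^{(0)}$ as in Lemma 5, and take any sequence of unperturbed trajectories from it with $\rho\to0$. By (9), a diagonal subsequence of the coordinates $(\sigma_k,u_k,v_k)_{k\ge3}$ converges termwise to a sequence as in Lemma 4(b). For each fixed $k$, $\zeta_k$ and $\tau_k/\rho$ tend to zero. So (11) holds at some fixed $k$, far enough along the subsequence.

Let $\mathcal O_\rho$ be the set of initial points from which every unperturbed trajectory keeps rank $3$ and enters $\mathcal T$. We have shown that almost every $L^{(0)}$ belongs to $\mathcal O_\rho$ for all small $\rho$.

**Step 4: perturbation.** Let $L\in\mathcal O_\rho$. Every trajectory that starts near $L$, with $\theta$ and $\sup_k|\eta_k-1|$ small enough, also enters $\mathcal T$. Otherwise, a diagonal subsequence of counterexamples would converge termwise to an unperturbed trajectory from $L$. Here we use that $P_L$ is continuous on $\mathcal M$ and that best approximation has a closed graph. The limiting trajectory enters the open set $\mathcal T$ in finitely many steps, which is a contradiction.

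In particular, $\mathcal O_\rho$ is open. Choose $\rho<\delta$ small enough that $\mathcal O_\rho$ contains a compact set of probability at least $1-\epsilon$. A finite cover of that set provides $\theta>0$ and $h_0>0$, and Step 2 finishes the proof. ∎

### E. Proofs of the lemmas

**Proof of Lemma 1.** By Fubini's theorem, for almost every $\eta$ the map $\Phi_\eta$ is a local diffeomorphism at almost every point. It therefore carries densities to densities.

The fibers in a semialgebraic family have a bounded number of connected components, and the bound depends only on the format of the description [3]. So each point has at most $N$ preimages at which $\Phi_\eta$ is a local diffeomorphism, with $N$ independent of $\eta$ and of the coefficients.

Let $\psi$ be the probability density proportional to $(1+\|L\|)^{-d-1}$. It exists because $\mathcal M$ is a cone with finite volume in the unit ball. Put $\mathcal J_k=\prod_{j<k}\operatorname{Jac}\Phi_{\eta_j}(L^{(j)})$. For fixed steps, the area formula gives
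$$\mathbb E\big[\mathcal J_k\,\psi(L^{(k)})/\pi(L^{(0)})\big]\le N^k.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-s}$,
$$\mathcal J_k\le(2N)^ke^s\,\pi(L^{(0)})/\psi(L^{(k)})\quad\text{for all }k\ge1.$$

Next, for every complex $z$,
$$\mathbb E|1-z\eta|^{-1/2}\le C_0\max(1,|z|)^{-1/2},\tag{12}$$
where $C_0$ depends only on the interval. This is clear for $|z|\le1/(2\bar\eta)$. For larger $|z|$, it follows because $\mathbb E|\eta-1/z|^{-1/2}$ is uniformly bounded.

Hölder's inequality now gives $\mathbb E\big[(\lambda(L)/|p_L(\eta)|)^{1/(2m)}\big]\le C_0$. Conditioning successively and using Markov's inequality again, we find that with probability at least $1-e^{-s}$,
$$\prod_{j<k}\lambda(L^{(j)})\le\big((2C_0)^ke^s\big)^{2m}\prod_{j<k}|p_{L^{(j)}}(\eta_j)|\quad\text{for all }k\ge1.$$
By (5), the last product is at most $\mathcal J_k\,w(L^{(k)})/w(L^{(0)})$. Combine the two bounds and take logarithms. ∎

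**Proof of Lemma 2.** Since $P_LL^+=P_LZ$, we have $N^TL=0$ and $LN^T=0$. Differentiating along $\Delta\in T_L$ gives
$$\Pi_U\dot N=-(L^\dagger)^T\Delta^TN,\qquad\dot N\Pi_V=-N\Delta^T(L^\dagger)^T.$$
Hence $\Pi_U\dot N\Pi_V=0$ and $P_L\dot N=-\mathcal W_N\Delta$. Now apply $P_L$ to $\dot L^+=\dot Z-\dot N$. ∎

**Proof of Lemma 3.** Put $\hat U=\left(\begin{smallmatrix}I&0\\p&u\end{smallmatrix}\right)$ and $T_\tau=\left(\begin{smallmatrix}I&\tau p^T\\0&u^T\end{smallmatrix}\right)$. Since $\hat U^T\Lambda^2=\operatorname{diag}(I,\tau)T_\tau$,
$$\Lambda^{-1}\Pi_U\Lambda=\hat U(T_\tau\hat U)^{-1}T_\tau=\begin{pmatrix}I&0\\(I-uu^T)p&uu^T\end{pmatrix}+O(\tau).$$
Together with the same formula for $V$, this proves (a).

Under the hypothesis of (b), the middle expression maps $(0,g)$ to $(g^Tu)(0,u)+O(\tau^2)$. Part (b) follows from $P_LZ=\Pi_UZ+Z\Pi_V-\Pi_UZ\Pi_V$, with $\alpha=g^Tu/\tau$ and $\alpha'=g^Tv/\tau$.

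For (c), put $\hat W=[A,x,y,B]$. By the implicit function theorem, the equations
$$(-p,I)\hat W\binom I{\tau p'}=0,\qquad(I,\tau p^T)\hat W\binom{-p'^T}I=0$$
have a solution $p=xA^{-1}+O(\tau)$, $p'=yA^{-T}+O(\tau)$. Orthonormalize the two block columns of $\left(\begin{smallmatrix}I&-tp^T\\tp&I\end{smallmatrix}\right)$ by factors $I+O(\tau)$, and do the same for $p'$. In these bases $\Lambda\hat W\Lambda$ is block diagonal, with blocks $A+O(\tau)$ and $-\tau B'$, where $B'=B+O(\tau)$.

Truncation keeps the first block and replaces $B'$ by $B_1$. This adds $\Lambda\{\operatorname{diag}(0,B'-B_1)+O(\tau)\}\Lambda$ to the matrix. ∎

**Proof of Lemma 4.** (a) We have $(I-uu^T)\Pi=u'u'^T+a\bar u^T$ with $\|a\|\le e$, and similarly for $v$. Since $\langle\bar u,v'\rangle$ and $\langle u',\bar v\rangle$ are $O(e)$, multiplying gives $K=u'v'^T+O(e^2)$. Hence $\|K-K^T\|\le e+O(e^2)$.

Put $\nu'=|c-z|e^2+\nu$. Applying $I-\Pi$ to the two hypotheses shows that $(I-\Pi)u^+$ and $(I-\Pi)v^+$ are $O(\nu')$. Subtracting the hypotheses then gives
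$$(\sigma^++z)(u^+-v^+)=(c-z)\big[(K-K^T)v^++K^T(v^+-u^+)\big]+O(\nu').$$
Since $\sigma^++z-|c-z|\ge1.6$, we obtain $e^+\le\frac58|c-z|e+O(\nu')$. This proves the claim for small $e$.

(b) Put $m=u^T\Pi v$. When $m\ne0$, testing $K$ on $u',v'$ gives $\|K\|\ge|m|$.

Suppose that $K\ne0$ and $z\in[0,1]$. A leading singular pair $(a,b)$ of $K$ has $a\perp u$ and $b\perp v$, so $a^T\Pi b=\|K\|$. Therefore
$$\|K\|\le\sigma^+\le zm^++(1-z)\|K\|.$$
This gives $m^+\ge\sigma^+$ when $z>0$. When $z=0$, we have $m^+=\sigma^+$ directly. By induction, for $k\ge1$,
$$0<\sigma_k\le m_k\le\|K_k\|\le\sigma_{k+1}\le1.$$

Let $\ell>0$ be the common limit of these sequences. Then $z_k\to\ell^2$, and any limit point $K$ of $K_k$ satisfies $\|K\|=\|\ell^2\Pi+(1-\ell^2)K\|=\ell$. Its leading pair $(a,b)$ is thus a leading pair of both matrices. It follows that $\Pi b=\ell a$ and $\Pi a=\ell b$. Since $\Pi$ is a projection, $\ell=1$. Finally, $m_k\to1$ implies $e_k\to0$. ∎

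**Proof of Lemma 5.** Here the implied constants may depend on $L^{(0)}$.

*The case $\rho=0$.* The matrix $W=P_{L^{(0)}}X=X-P^\perp_{L^{(0)}}X$ has rank at most $4$. Let $(s_i,a_i,b_i)_{i\le4}$ be its ordered singular triples. For any matrix $G$,
$$\det\big[\operatorname{tr}((WW^T)^{i+j}GW^T)\big]_{i,j=0}^3=\prod_i(s_i\,a_i^TGb_i)\prod_{i<j}(s_i^2-s_j^2)^2.$$
For $G=X$, $G=(I-X)W$ and $G=W(I-X)$, the left side is an analytic function of $(\Pi_U,\Pi_V)$ on a connected product of Grassmannians.

None of these three functions vanishes identically. To see this, let both subspaces be spanned by $(0,g)$ and the vectors $(\cos\phi_i\,\mathbf e_i,\ \sin\phi_i\,J\mathbf e_i)$, $i=1,2$. Then $W$ consists of two nondiagonal symmetric $2\times2$ blocks, with traces $\cos^2\phi_i$ and determinants $-\sin^2\phi_i\cos^2\phi_i$. For generic angles, all factors on the right are nonzero.

So for almost every $L^{(0)}$, the $s_i$ are positive and distinct, $\omega=a_4^TXb_4\ne0$, and neither $a_4$ nor $b_4$ lies in the range of $X$. As $W$ has rank $4$, its column and row spaces contain that range. Consequently,
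$$L^{(1)}=W-s_4a_4b_4^T,\qquad P^\perp_{L^{(1)}}X=\omega a_4b_4^T,\qquad L^{(2)}=X-\omega a_4b_4^T,$$
and both iterates have rank $3$.

Let $u,v$ be the normalized lower blocks of $a_4,b_4$. Put $m=u^T\Pi v$ and $z_2=t_2^2-\langle\Pi,L^{(2)}_{22}\rangle$. For almost every $L^{(0)}$, all of
$$t_2,\quad z_2,\quad m,\quad(I-\Pi)u,\quad(I-\Pi)v,\quad\langle\Pi u-m\Pi v,\ \Pi v-m\Pi u\rangle\tag{13}$$
are nonzero. Indeed, the iteration with $\rho=0$ commutes with independent left and right rotations of $\mathbb R^{n-2}$. These preserve volume and act transitively on $(u,v)$. By Fubini's theorem it suffices that no quantity in (13) vanishes identically as a polynomial in $(u,v)$ on the two spheres. For $t_2$ and $z_2$, take $v=g$ and $u$ proportional to $J$ times the upper block of $b_4$. For the others, take $u=v$ with $0<\|\Pi u\|<1$.

*Small $\rho>0$.* The iterate $L^{(1)}$ moves by $O(\rho)$. By (7),
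$$L^{(1)}-\nabla f(L^{(1)})=\Xi\Xi^T+O(\rho^2),\qquad\Xi=\binom I{\rho t_1J}.$$
With the projections taken at $L^{(1)}$, both $(I-\Pi_U)\Xi$ and $(I-\Pi_V)\Xi$ have second singular value $O(\rho)$. The product of the two largest singular values of $P^\perp_{L^{(1)}}(\Xi\Xi^T)$ is therefore $O(\rho^2)$, while the largest tends to $|\omega|$. Hence
$$L^{(2)}=\Xi\Xi^T-N'+O(\rho^2),$$
where $N'$ has rank one and tends to $\omega a_4b_4^T$.

The subspaces of $L^{(2)}$ thus have the form required in Lemma 3(a), with $t=\rho$, with $p,p'=t_1J+O(\rho)$, and with unit vectors tending to $u,v$. Also,
$$L^{(2)}-\nabla f(L^{(2)})=\Lambda_\rho[I,t_2J,t_2J,z_2\Pi]\Lambda_\rho.$$
Lemma 3 gives
$$L^{(3)}=\Lambda_\rho\{[I,t_2J,t_2J,B_1]+O(\rho^2)\}\Lambda_\rho.$$
Every limit point of $B_1$ is a best rank-one approximation of $B=B(z_2,c_2)$, where $c_2=(t_2-t_1)^2$ and all quantities are evaluated at $\rho=0$. Since $u^TBv=z_2m\ne0$, the iterate $L^{(3)}$ has rank $3$. Moreover $t_3\sim\rho t_2$, and $\zeta_3$ and $\sigma_3$ are $O(\rho^2)$.

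It remains to show that $K(a,b)\ne0$ for every leading singular pair $(a,b)$ of $B$. We have
$$\|K(a,b)\|_F^2=\|(I-\Pi)a\|^2+\|(I-\Pi)b\|^2+(a^T\Pi b)^2.$$
So $K(a,b)=0$ would make $a,b$ an orthonormal basis of the range of $\Pi$. If $c_2=z_2$, this is impossible, because then $a=\pm b$. Otherwise, the equations $(I-\Pi)Bb=0$ and $(I-\Pi)B^Ta=0$ give
$$b\perp\Pi u-m\Pi v,\qquad a\perp\Pi v-m\Pi u.$$
The two vectors on the right would then be orthogonal, contrary to (13). ∎

## References

[1] P.-A. Absil, R. Mahony, and J. Trumpf. An extrinsic look at the Riemannian Hessian. In *Geometric Science of Information*, 2013.

[2] P.-A. Absil and I. V. Oseledets. Low-rank retractions: a survey and new results. *Comput. Optim. Appl.*, 62, 2015.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] M. Bordemann, J. Choe, and J. Hoppe. The minimality of determinantal varieties. *J. Reine Angew. Math.*, 2021.

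[5] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.

[6] T. Y. Hou, Z. Li, and Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467.

[7] T. Y. Hou, Z. Li, and Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[9] E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.*, 199, 2023.

[10] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[11] G. Olikier, K. A. Gallivan, and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962.

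[12] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.*, 42, 2001.

[13] R. Schneider and A. Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.*, 25, 2015.

[14] T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.*, 22, 2021.

[15] B. Vandereycken. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.*, 23, 2013.

[16] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.*, 37, 2016.

[17] X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. In *NIPS*, 2016.

[18] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.

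[19] T. Zhang and Y. Yang. Robust PCA by manifold optimization. arXiv:1708.00257.
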